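\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\title{The price of sequential truncation in the Higher Order Interpolatory Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\normf}[1]{\|#1\|_F}
\newcommand{\normtwo}[1]{\|#1\|_2}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}
\maketitle

\begin{abstract}
The Higher Order Interpolatory Decomposition (HOID) approximates a tensor of order $d$ in Tucker format, with factor matrices made of fibers of the tensor. A cheaper variant, ST-HOID, locates the fibers by examining the intermediate tensors of the sequentially truncated Higher Order SVD. Sequential truncation leaves the worst-case guarantee of the Higher Order SVD unchanged. We show that for the HOID it costs a factor of order $d$. Consider all rules, randomized or not, that process the modes in a fixed order and choose $c$ fibers per mode from the current truncated tensor alone. Compare their expected squared Frobenius error with that of the best rank-$(r,\dots,r)$ approximation. For $d\ge4$ and $c\ge r\ge 11$, the best worst-case ratio is $d+d^2r/(c-r+1)$ up to absolute constants. Selection from the original unfoldings is known to achieve $d+dr/(c-r+1)$. We recover a ratio $\bigO(dr)$ with $r$ fibers by first reading $\bigO(d+r\log r)$ candidates per mode, and show for $r\ge11$ that $\Omega(d)$ candidates are necessary if they are chosen by such a rule. Two further examples show that the published ST-HOID bound has the correct order for $r=3$ and strong RRQR parameter $f=1$, and that under mild oversampling a random processing order gains at most a factor $\bigO(\log d)$.
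\end{abstract}

\section{Introduction and motivation}
A fiber of a tensor is a vector obtained by fixing all indices but one. Fibers inherit properties of the data, such as sparsity and sign, and this makes them attractive as the factors of a low-rank approximation. A Higher Order Interpolatory Decomposition (HOID) of a tensor $\ten{X}$ of order $d$ has the form
\[ \ten{X}\>\approx\>\ten{G}\times_1\mat{C}_1\cdots\times_d\mat{C}_d, \]
where the columns of $\mat{C}_n$ are mode-$n$ fibers of $\ten{X}$~\cite{DM,Saibaba}. For $d=2$ this is a CUR decomposition.

The direct way to find the fibers is to run a column selection algorithm on each of the $d$ unfoldings of $\ten{X}$. To reduce the cost, Saibaba~\cite{Saibaba} proposed ST-HOID. It runs the sequentially truncated Higher Order SVD (ST-HOSVD)~\cite{VVM}, uses the current truncated tensor to decide \emph{where} the mode-$n$ fibers are, and then extracts them from $\ten{X}$.

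Let $\opt$ denote the squared error of the best rank-$(r,\dots,r)$ approximation, and let $q$ be the factor lost by the column selection algorithm. The analysis in~\cite[Theorems 3.1 and 3.4]{Saibaba} bounds the squared error by
\begin{equation}\label{eq:known}
d\,q\cdot\opt\quad\text{for HOID},\qquad \tfrac12 d(d+1)\,q\cdot\opt\quad\text{for ST-HOID}.
\end{equation}
The Higher Order SVD has no such discrepancy: its guarantee is $d\cdot\opt$ with or without sequential truncation. One might therefore hope to remove the extra factor of $d$ in~\eqref{eq:known} by a better proof or a better selection algorithm. This paper shows that neither is possible, and determines how much oversampling compensates for the loss.

\textbf{Related Work:} In~\cite{Saibaba} the columns are selected by the strong rank-revealing QR factorization (RRQR)~\cite{GE}, for which $q$ grows with the size of the tensor. Volume sampling gives $q=r+1$, and this is optimal for matrices~\cite{DRVW}. With $c\ge r$ columns it gives $q=1+r/(c-r+1)$~\cite{GS}. Applied to the original unfoldings, these results yield a HOID with ratio
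\begin{equation}\label{eq:direct}
d+\frac{dr}{c-r+1};
\end{equation}
see Cortinovis and Kressner~\cite{CK} for $c=r$, and Zhang, Fornace and Lindsey~\cite{ZFL} for general selection algorithms. Adaptive randomized pivoting~\cite{ARP} attains $q=r+1$ in expectation from approximate singular vectors alone, so it can replace RRQR inside ST-HOID.

Lower bounds on the number of columns or fibers are known for matrices~\cite{DRVW,BDM} and for third-order tensors~\cite{SWZ}. They hold for every choice of fibers, and no bound of that type can exceed~\eqref{eq:direct}. The closest work to ours is that of Fahrbach and Ghadiri~\cite{FG}, who proved that the ratio $d$ is sharp for the Higher Order SVD and for ST-HOSVD. They use a sum of $d$ rank-one terms that are discarded one per mode in favor of a slightly larger decoy. Lemma~\ref{lem:hide} below builds on this idea. We are not aware of an earlier lower bound for ST-HOID that grows faster than linearly in $d$ for all selection algorithms, or of an improvement to the dependence on $d$ in~\eqref{eq:known}.

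\textbf{Contributions:} 1) We consider all \emph{sequential rules}, which choose $c$ fibers in each mode from the current truncated tensor alone. For $d\ge4$ and $c\ge r\ge11$, we show that the best possible ratio is
\[ \Theta\left(d+\frac{d^2r}{c-r+1}\right) \]
(Theorem~\ref{thm:main}). The lower bound is our main result. For $c=r$ and large $d$ and $r$, our two bounds are approximately $d^2r/32$ and $d^2r/2$. 2) We give a variant of ST-HOID that reads $\bigO(d+r\log r)$ candidate fibers per mode, keeps $r$ of them, and has ratio at most $25dr$ (Theorem~\ref{thm:two}). By the lower bound, the term $d$ is necessary when $r\ge11$ and the candidates come from a sequential rule. 3) We show that for $r=3$ and $f=1$ the original ST-HOID attains the second bound in~\eqref{eq:known} up to a constant. We also show that a random processing order gains at most a factor $\bigO(\log d)$ when $4(c-r)+11\le r$.

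The lower bounds share one mechanism. The early truncation steps remove a low-rank component of squared norm about $d\cdot\opt$, one small piece at a time. This component is invisible to the later selection steps, but it is present in the fibers that they extract. It tilts the span of those fibers in each later mode, and the errors caused by different modes add up.

Section~\ref{sec:prelim} fixes the notation and defines sequential rules. Section~\ref{sec:lower} states the main theorem and proves the lower bound. Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:ex} the two further examples. Two lemmas on column selection are proved in Appendix~\ref{sec:app}.

\section{Mathematical preliminaries}\label{sec:prelim}
\subsection{Background on tensors}
All tensors are real. The unfolding $\mat{X}_{(n)}$ has the mode-$n$ fibers of $\ten{X}$ as its columns, and $\ten{X}\times_n\mat{U}$ is the tensor with mode-$n$ unfolding $\mat{U}\mat{X}_{(n)}$. We call $\mat{X}_{(n)}\mat{X}_{(n)}^T$ the mode-$n$ Gram matrix. The direct sum $\ten{X}\oplus\ten{Y}$ is the block diagonal tensor with blocks $\ten{X}$ and $\ten{Y}$. The symbol $\ten{I}_k$ denotes the $k\times\dots\times k$ diagonal tensor with unit diagonal.

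For a fixed target rank $r$, let $\opt$ be the least value of $\normf{\ten{X}-\ten{Y}}^2$ over tensors $\ten{Y}$ whose unfoldings all have rank at most $r$. For a matrix $\mat{A}$ write $\tau(\mat{A})\equiv\sum_{k>r}\sigma_k^2(\mat{A})$. Then
\[ \tau_n\equiv\tau(\mat{X}_{(n)})\le\opt. \]
Given factor matrices $\mat{C}_n$, put $\mat{P}_n\equiv\mat{C}_n\mat{C}_n^\dagger$. The squared error with the best core tensor is
\[ \err\>\equiv\>\normf{\ten{X}-\ten{X}\times_1\mat{P}_1\cdots\times_d\mat{P}_d}^2. \]
If a unit vector $\bnu$ is orthogonal to the columns of $\mat{C}_n$, then
\begin{equation}\label{eq:single}
\err\>\ge\>\normtwo{\mat{X}_{(n)}^T\bnu}^2 .
\end{equation}
In the other direction, every tensor $\ten{Y}$ and all orthogonal projectors $\mat{P}_n$ satisfy~\cite[Theorem 5.1]{VVM}
\begin{equation}\label{eq:proj}
\normf{\ten{Y}-\ten{Y}\times_1\mat{P}_1\cdots\times_d\mat{P}_d}^2\>\le\>\sum_{n=1}^d\normf{(\mat{I}-\mat{P}_n)\mat{Y}_{(n)}}^2 .
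\end{equation}

\subsection{Sequential truncation and fiber selection}
ST-HOSVD starts from $\ten{X}^{(0)}=\ten{X}$ and sets $\ten{X}^{(n)}=\ten{X}^{(n-1)}\times_n\mat{\Pi}_n$. Here $\mat{\Pi}_n$ projects orthogonally onto $r$ leading eigenvectors of the mode-$n$ Gram matrix of $\ten{X}^{(n-1)}$, or is the identity if the mode has size less than $r$. Ties in an SVD or eigendecomposition are assumed to be broken in a way that depends only on the matrix. It is known~\cite[Section 6]{VVM} that
\begin{equation}\label{eq:st}
\normf{\ten{X}-\ten{X}^{(n)}}^2\>\le\>\tau_1+\dots+\tau_n\>\le\> n\cdot\opt .
\end{equation}

\begin{definition}
A sequential rule with $c$ fibers chooses, for each $n$, a set $\vec{p}_n$ of at most $c$ column indices. This set is a function of $\ten{X}^{(n-1)}$ and of a random seed, which is independent of $\ten{X}$ and may be shared by all modes. The factor $\mat{C}_n$ consists of the columns of $\mat{X}_{(n)}$ indexed by $\vec{p}_n$. We write $\kappa(d,r,c)$ for the infimum of the numbers $\kappa$ such that some sequential rule with $c$ fibers satisfies $\E\,\err\le\kappa\cdot\opt$ for all tensors of order $d$, of any size.
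\end{definition}

There is no restriction on running time. The definition covers ST-HOID~\cite[Algorithm 4]{Saibaba}, with RRQR replaced by any selection algorithm, such as DEIM, leverage score sampling or adaptive randomized pivoting. Since $\ten{X}^{(d)}$ is a function of $\ten{X}^{(n-1)}$, it also covers the conversion of the final ST-HOSVD approximation into a HOID~\cite[Algorithm 3]{Saibaba}.

Discarding fibers cannot decrease $\err$. Lower bounds on $\kappa$ therefore also apply to methods that use a sequential rule to propose $c$ candidates and then keep some of them, even with full knowledge of $\ten{X}$. They do not apply to methods that propose new fibers after reading entries of $\ten{X}$.

\section{Lower bounds for sequential rules}\label{sec:lower}
\begin{theorem}\label{thm:main}
Let $d\ge4$ and $c\ge r\ge11$, and put $\rho\equiv r/(c-r+1)$. Then
\begin{equation}\label{eq:main}
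10^{-9}\,(d+d^2\rho)\>\le\>\kappa(d,r,c)\>\le\>5\,(d+d^2\rho).
\end{equation}
Without oversampling,
\begin{equation}\label{eq:noover}
\frac12\left\lfloor\frac{d^2}{4}\right\rfloor\left\lfloor\frac{r-2}{4}\right\rfloor\>\le\>\kappa(d,r,r)\>\le\>\frac{d(d+1)}{2}\,(r+1).
\end{equation}
\end{theorem}

We have not tried to optimize the constants. This section proves the lower bounds; the upper bounds are proved in Section~\ref{sec:match}.

\subsection{Adding errors and hiding a component}
The first lemma says that small tilts in different modes cause nearly orthogonal errors. Throughout, $\mat{Q}_n$ is the orthogonal projector onto the range of $\mat{S}_{(n)}$.

\begin{lemma}\label{lem:add}
Let $\ten{X}=\ten{S}+\ten{D}$ have order $d$, let $B$ be a set of modes, and let $t>0$. Suppose that for each $n\in B$ we have $\mat{S}_{(n)}\mat{D}_{(n)}^T=\mat{0}$, and there is a unit vector $\bnu_n$ with
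\[ \mat{C}_n^T\bnu_n=\vec{0},\qquad \normtwo{\mat{S}_{(n)}^T\bnu_n}=t,\qquad \normtwo{\mat{Q}_n\bnu_n}^2\le\eta . \]
Then $\err\ge|B|\,t^2/(1+d\eta)$.
\end{lemma}
\begin{proof}
We may assume that $B$ is nonempty. Put $\ten{W}_n=\ten{S}\times_n\bnu_n\bnu_n^T$ and $\ten{W}=\sum_{n\in B}\ten{W}_n$. Each $\ten{W}_n$ is orthogonal to $\ten{X}\times_1\mat{P}_1\cdots\times_d\mat{P}_d$ and to $\ten{D}$, and $\langle\ten{S},\ten{W}_n\rangle=\normf{\ten{W}_n}^2=t^2$. Hence the inner product of $\ten{W}$ with the error tensor is $|B|t^2$. For $n\ne k$,
\[ \langle\ten{W}_n,\ten{W}_k\rangle=\normf{(\ten{S}\times_n\bnu_n^T)\times_k(\mat{Q}_k\bnu_k)^T}^2\le\eta t^2 . \]
Thus $\normf{\ten{W}}^2\le|B|t^2(1+d\eta)$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

The second lemma makes ST-HOSVD erase a large component. For $h\ge2$, enlarge $\R^I$ by a new coordinate vector $\vec{e}_0$ and consider the isometry
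\begin{equation}\label{eq:spread}
\vec{v}\>\longmapsto\>\frac1{\sqrt h}\sum_{j=1}^h\vec{e}_0^{\otimes(j-1)}\otimes\vec{v}\otimes\vec{e}_0^{\otimes(h-j)} .
\end{equation}
Applying it to one mode of a tensor replaces that mode by $h$ consecutive modes. We call this \emph{spreading}. Given integers $h_1,\dots,h_\ell\ge2$, let $J$ be the map that spreads mode $i$ over $h_i$ modes for $i=1,\dots,\ell$, and put $h=h_1+\dots+h_\ell$.

\begin{lemma}\label{lem:hide}
Let $\ten{S}$ and $\ten{D}$ have the same size and order $d_0>\ell$, and let $d=d_0-\ell+h$. Put $\ten{D}^{[0]}=\ten{D}$ and $\ten{D}^{[i]}=\ten{D}^{[i-1]}\times_i\mat{Q}_i$. Assume the following.
\begin{itemize}
\item[(H1)] Every unfolding of $\ten{S}$ has rank $R$, where $1\le R\le r-2$, and its nonzero singular values exceed $\sqrt d$.
\item[(H2)] The mode-$i$ unfolding of $\ten{S}+\ten{D}$ has rank at most $r-1$ for $i\le\ell$, and at most $r$ for $i>\ell$.
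\item[(H3)] For $i\le\ell$, we have $\mat{S}_{(i)}(\mat{D}^{[i-1]}_{(i)})^T=\mat{0}$, and $\mat{Q}_i$ commutes with the mode-$i$ Gram matrix of $\ten{D}^{[i-1]}$.
\item[(H4)] $\ten{D}^{[\ell]}=0$, and $\normf{\ten{D}^{[i-1]}}^2-\normf{\ten{D}^{[i]}}^2<h_i$ for $i\le\ell$.
\end{itemize}
Then the tensor $\ten{X}\equiv J(\ten{S}+\ten{D})\oplus\ten{I}_{r-R-1}$, of order $d$, satisfies
\[ \opt\le r-R-1\qquad\text{and}\qquad\ten{X}^{(h)}=J(\ten{S})\oplus\ten{I}_{r-R-1}. \]
\end{lemma}
\begin{proof}
Spreading adds only $\vec{e}_0$ to the span of the fibers. By (H2), all unfoldings of $J(\ten{S}+\ten{D})$ have rank at most $r$, which gives the bound on $\opt$.

Consider the step that treats the $k$th of the $h_i$ modes obtained from mode $i$. We claim, by induction, that the current tensor is the direct sum of $\ten{I}_{r-R-1}$ and a sum of $h_i$ terms. Term $j$ is the $j$th summand of~\eqref{eq:spread} applied to mode $i$ of $\ten{S}+\ten{D}^{[i]}$ if $j<k$, and of $\ten{S}+\ten{D}^{[i-1]}$ if $j\ge k$. In every term the other $\ell-1$ leading modes are spread in full.

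For $j\ne k$, terms $j$ and $k$ have disjoint supports in the $j$th mode of the group. The Gram matrix in the current mode therefore has three diagonal blocks. The first belongs to $\ten{I}_{r-R-1}$ and is the identity. The second is the $1\times1$ block of $\vec{e}_0$, which collects the squared norms of the terms $j\ne k$. By (H3), $\ten{S}$ is orthogonal to $\ten{D}^{[i-1]}$ and hence to $\ten{D}^{[i]}$, so this block is at least $\normf{\ten{S}}^2/h_i>1$. The third comes from term $k$ and equals
\[ \frac1{h_i}\left(\mat{S}_{(i)}\mat{S}_{(i)}^T+\mat{D}^{[i-1]}_{(i)}(\mat{D}^{[i-1]}_{(i)})^T\right). \]
It commutes with $\mat{Q}_i$. Its $R$ eigenvalues on the range of $\mat{Q}_i$ exceed $1$ by (H1). Its trace on the orthogonal complement is less than $1$ by (H4).

Exactly $r$ eigenvalues are thus at least $1$. The truncation keeps the coordinates of $\ten{I}_{r-R-1}$, the vector $\vec{e}_0$ and the range of $\mat{Q}_i$. Its only effect is to replace $\ten{D}^{[i-1]}$ by $\ten{D}^{[i]}$ in term $k$. This continues the induction, and $\ten{D}^{[\ell]}=0$ gives the formula for $\ten{X}^{(h)}$.
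\end{proof}

We use the two lemmas together as follows. For $n>h$, a mode-$n$ fiber of $\ten{X}$ is either supported on the coordinates of $\ten{I}_{r-R-1}$, or is a multiple of a fiber of $\ten{S}+\ten{D}$ padded with zeros. Which fiber it is depends only on its position. Since $J$ is an isometry that acts on other modes, the hypotheses of Lemma~\ref{lem:add} for $\ten{X}=\ten{X}^{(h)}+(\ten{X}-\ten{X}^{(h)})$ can be checked on $\ten{S}$ and $\ten{D}$.

We will fix $\ten{S}$ and let $\ten{D}$ range over a finite family. All the resulting tensors have the same $\ten{X}^{(h)}$. For a fixed seed, a sequential rule therefore chooses the same sets $\vec{p}_n$, $n>h$, for all of them. If the average of $\err$ over the family is at least $a$ for every seed, then $\E\,\err\ge a$ for some member, and so $\kappa\ge a/(r-R-1)$. The simplest instance gives the first term in~\eqref{eq:main}.

\begin{proposition}\label{prop:floor}
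If $d\ge3$ and $c\ge r\ge3$, then $\kappa(d,r,c)\ge d-1$.
\end{proposition}
\begin{proof}
Take $\ell=1$, $d_0=2$, $h=d-1$ and $R=r-2$. Let $\ten{S}$ be the diagonal matrix with $R$ entries equal to $d$ followed by $b$ zeros. Let $\ten{D}$ have a single nonzero entry $\delta$, with $\delta^2<h$, in one of the last $b$ diagonal positions. Then (H1)--(H4) hold. For all but $c$ of the $b$ positions, every fiber chosen in mode $d$ misses this entry, and~\eqref{eq:single} gives $\err\ge\delta^2$. Hence $\kappa\ge(1-c/b)\delta^2$. Now let $b\to\infty$ and $\delta^2\to d-1$.
\end{proof}

\subsection{Little oversampling}\label{sec:simplex}
The next construction uses a tensor whose fibers, in every mode, are the vertices of a slightly displaced regular simplex. For matrices this configuration shows that the factor $r+1$ is sharp~\cite[Proposition 3.3]{DRVW}.

\begin{proposition}\label{prop:simplex}
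If $d\ge4$ and $c\ge r\ge3$, then
\[ \kappa(d,r,c)\>\ge\>\frac12\left\lfloor\frac{d^2}4\right\rfloor\left\lfloor\frac{r-2}{2(c-r+2)}\right\rfloor . \]
\end{proposition}
\begin{proof}
Put $\ell=1$, $h=\lfloor d/2\rfloor$, $m=d-h$, $d_0=m+1$, $R=r-2$ and $b=2(c-R)$. We may assume that $b\le R$. Fix $\delta>0$ with $\delta^2<h$, and let $\sigma$ be large.

\emph{1. One block.} For $s\ge1$, define two tensors of order $d_0$ with indices $x_i\in\mathbb{Z}_{s+1}$ by
\[ \ten{S}_0(x)=\omega\sigma\left(\mathbf{1}\Big[\sum_ix_i=0\Big]-\frac1{s+1}\right),\qquad \ten{D}_0(x)=\frac{\omega\delta}{s+1}, \]
where $\omega=(s+1)^{1-d_0/2}$. Let $\vec{u}\in\R^{s+1}$ be the constant unit vector, and put
\[ \mat{Q}=\mat{I}-\vec{u}\vec{u}^T,\qquad \mat{M}=\sigma\mat{Q}+\delta\vec{u}\vec{u}^T . \]
Say that a fiber has \emph{class} $j$ if its fixed indices sum to $-j$. In $\ten{S}_0+\ten{D}_0$ such a fiber equals $\omega\mat{M}\vec{e}_j$, and each class occurs $\omega^{-2}$ times in each mode. Hence, in every mode, $\ten{S}_0$ has Gram matrix $\sigma^2\mat{Q}$, $\ten{D}_0$ has Gram matrix $\delta^2\vec{u}\vec{u}^T$, and the two unfoldings have orthogonal row spaces.

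Let $\bnu$ be the unit vector in the direction of $\mat{M}^{-1}\vec{e}_j$. It is orthogonal to every fiber whose class is not $j$. From $\normtwo{\mat{Q}\vec{e}_j}^2=s/(s+1)$ we obtain, as $\sigma\to\infty$,
\begin{equation}\label{eq:tilt}
t^2\equiv\sigma^2\normtwo{\mat{Q}\bnu}^2=\frac{s}{s/\sigma^2+1/\delta^2}\longrightarrow s\delta^2,\qquad\normtwo{\mat{Q}\bnu}^2\longrightarrow0 .
\end{equation}

\emph{2. The family.} Write $R=s_1+\dots+s_b$ with every $s_k\ge\lfloor R/b\rfloor$. Let $\ten{S}$ be the direct sum of the blocks $\ten{S}_0$ with $s=s_1,\dots,s_b$. For $\beta=1,\dots,b$, let $\ten{D}$ equal $\ten{D}_0$ in block $\beta$ and zero elsewhere. By Step 1, (H1)--(H4) hold.

\emph{3. Counting.} Fix the seed. Suppose first that in some mode $n>h$, fewer than $s_k$ classes are selected from some block $k$. The range of $\mat{Q}$ in that block then contains a unit vector orthogonal to all selected fibers. By~\eqref{eq:single}, $\err\ge\sigma^2$ for every $\beta$.

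Otherwise, in each mode $n>h$, at most $c-R=b/2$ blocks have all their classes selected. Let $B_\beta$ be the set of modes $n>h$ in which a class of block $\beta$ is missing. The average of $|B_\beta|$ over $\beta$ is at least $m/2$. By Lemma~\ref{lem:add} and~\eqref{eq:tilt}, the average of $\err$ is at least
\[ (1-o(1))\,\frac m2\left\lfloor\frac Rb\right\rfloor\delta^2\qquad(\sigma\to\infty), \]
uniformly in the seed. For large $\sigma$ this bound holds in the first case too. Since $\opt\le1$ and $mh=\lfloor d^2/4\rfloor$, letting $\sigma\to\infty$ and then $\delta^2\to h$ completes the proof.
\end{proof}

\subsection{Heavy oversampling}
With enough extra fibers, a rule can select every class of every simplex. We then need a block of bounded multilinear rank in which only a small, hidden fraction of the fibers leaves a tilted hyperplane. This must hold in many modes at once. The Green's function of a discrete torus has this property, because it satisfies one short linear recurrence everywhere except at its pole. We use a torus of dimension five, where its norm is small enough.

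\begin{proposition}\label{prop:torus}
Let $c\ge r\ge11$, and let $K\ge32$ be a power of $32$ with $(r-10)K\ge2c$ and $12\log_2K\le d$. Then $\kappa(d,r,c)\ge10^{-5}d^2/K$.
\end{proposition}
\begin{proof}
Write $K=L^5$ and $G=\mathbb{Z}_L^5$, and let $a_1,\dots,a_5$ be the standard generators of $G$. Put $\ell=\log_2K$, $m=\lceil d/2\rceil$, $\delta^2=d/4$ and $R=r-10$. Let $\mu>0$ be small.

\emph{1. The Green's function.} For $\xi,g\in G$, define
\[ \lambda_\xi=1-\frac15\sum_{k=1}^5\cos\frac{2\pi\xi_k}{L},\qquad F(g)=\sum_{\xi\in G}\frac{e^{2\pi\mathrm{i}\,\xi\cdot g/L}}{\mu+\lambda_\xi} . \]
The function $F$ is real, and Fourier inversion gives
\begin{equation}\label{eq:green}
(1+\mu)F(g)-\frac1{10}\sum_{k=1}^5\big(F(g+a_k)+F(g-a_k)\big)=K\cdot\mathbf{1}[g=0].
\end{equation}
Write $F=1/\mu+\varphi$. Then $\varphi$ has mean zero and mean square $\Phi=\sum_{\xi\ne0}(\mu+\lambda_\xi)^{-2}$.

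Represent $\xi$ in $(-L/2,L/2]^5$. At most $(2j+1)^5-(2j-1)^5\le242j^4$ frequencies have $\|\xi\|_\infty=j\ge1$. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, each of them has $\lambda_\xi\ge8j^2/(5L^2)$. Therefore
\begin{equation}\label{eq:Phi}
\Phi\>\le\>\sum_{j=1}^{L/2}242j^4\cdot\frac{25L^4}{64j^4}\>\le\>48K .
\end{equation}

\emph{2. One block.} List the $\ell$ elements $2^ja_k$, with $1\le 2^j<L$, as $g_1,\dots,g_\ell$. Each element of $G$ is the sum of exactly one subset of them. The block has order $d_0=2\ell+m$ and indices
\[ x_1,\dots,x_\ell,\quad z_1,\dots,z_\ell,\quad y_1,\dots,y_m . \]
Here $x_i,z_i\in\{0,g_i\}$, and each $y_n$ ranges over the eleven labels $0,\pm a_1,\dots,\pm a_5$. (The labels are kept distinct even if $L=2$.) Let $\Sigma\in G$ be the sum of all the indices, let $N$ be the number of entries, and put $\alpha=\delta/\sqrt\Phi$. For $\theta\in G$, define
\[ \ten{S}_0=\frac{\alpha}{\mu\sqrt N},\qquad\ten{D}_\theta=\frac{\alpha}{\sqrt N}\,\varphi(\Sigma-\theta). \]

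The sum $z_1+\dots+z_\ell$ runs through $G$ once. Hence $\normf{\ten{D}_\theta}=\delta$, and in each $y$-mode the rows of the unfolding of $\ten{D}_\theta$ are orthogonal to those of the constant tensor $\ten{S}_0$.

For $i\le\ell$, the projector $\mat{Q}_i$ averages over $x_i$. So $\ten{D}_\theta^{[i]}$ is a mean-zero function of $\Sigma-x_1-\dots-x_i-\theta$. Its norm does not depend on $\theta$, and $\ten{D}_\theta^{[\ell]}=0$. Summing over the $z$-indices shows that the two rows of the mode-$i$ unfolding of $\ten{D}_\theta^{[i-1]}$ have mean zero and equal norms. A symmetric $2\times2$ matrix with equal diagonal entries commutes with averaging. This verifies (H3).

\emph{3. The family.} Let $\ten{S}$ be the direct sum of $R$ copies of $\ten{S}_0$. For each of the $RK$ pairs $(\beta,\theta)$, let $\ten{D}$ equal $\ten{D}_\theta$ in block $\beta$ and zero elsewhere. The nonzero singular values of $\ten{S}$ equal $\alpha/\mu$, so (H1) holds for small $\mu$ by~\eqref{eq:Phi}. The unfoldings of $\ten{S}+\ten{D}$ have rank at most $R+1$ in the binary modes and at most $R+10=r$ in the others, which gives (H2).

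Condition (H4) holds with $h_i=2+\lfloor\normf{\ten{D}^{[i-1]}}^2-\normf{\ten{D}^{[i]}}^2\rfloor$. These values satisfy $h+\ell\le\delta^2+3\ell\le d/2$, so we can increase $h_1$ until $h+\ell+m=d$. Lemma~\ref{lem:hide} now applies, with $\opt\le9$.

\emph{4. Counting.} Let $\bnu\in\R^{11}$ be the unit vector in the direction of $(1+\mu,-\frac1{10},\dots,-\frac1{10})$, where the first coordinate has label $0$. By~\eqref{eq:green}, a fiber of $\ten{S}_0+\ten{D}_\theta$ in a $y$-mode is orthogonal to $\bnu$ unless its fixed indices sum to $\theta$. With $\bnu$ placed in block $\beta$, the parameters of Lemma~\ref{lem:add} are
\[ \eta=\frac{\mu^2}{11\,((1+\mu)^2+1/10)},\qquad t^2=\frac{\alpha^2}{\mu^2}\,\eta . \]
By~\eqref{eq:Phi}, $t^2/(1+d\eta)\ge\delta^2/(600K)$ when $\mu$ is small.

Fix the seed and a $y$-mode. Each selected fiber fails to be orthogonal to $\bnu$ for at most one pair $(\beta,\theta)$. Since $c\le RK/2$, all selected fibers are orthogonal to $\bnu$ for at least half of the pairs. On average over the family, Lemma~\ref{lem:add} thus applies to at least $m/2\ge d/4$ modes. We conclude that
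\[ \kappa\>\ge\>\frac19\cdot\frac d4\cdot\frac{d/4}{600K}\>\ge\>10^{-5}\,\frac{d^2}{K}, \]
as claimed.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}
The lower bound in~\eqref{eq:noover} is Proposition~\ref{prop:simplex} with $c=r$. For~\eqref{eq:main}, Proposition~\ref{prop:floor} gives $\kappa\ge3d/4$, so it suffices to show that $\kappa\ge2\cdot10^{-9}d^2\rho$.

If $\rho\ge6$, then $(r-2)/(2(c-r+2))\ge\rho/6\ge1$. Since $\lfloor d^2/4\rfloor\ge d^2/5$, Proposition~\ref{prop:simplex} gives $\kappa\ge d^2\rho/120$.

If $\rho<6$, then $c<7(c-r+1)$. Together with $r-10\ge r/11$, this gives $2c/(r-10)<154/\rho$. Let $K$ be the least power of $32$ with $K\ge154/\rho$, so that $32\le K<5000/\rho$. When $12\log_2K\le d$, Proposition~\ref{prop:torus} gives the claim. Otherwise $d<12\log_2K\le2K$, so $d\rho<10^4$, and the claim follows from $\kappa\ge3d/4$.

\section{Algorithms and error bounds}\label{sec:upper}
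Let $\ten{T}=\ten{X}^{(d)}$ be the output of ST-HOSVD, and put $\varepsilon=\normf{\ten{X}-\ten{T}}$. Let the columns of $\mat{V}_n$ be an orthonormal basis of the row space of $\mat{T}_{(n)}$; there are at most $r$ of them. We may assume that $\ten{X}\neq0$, and then $\ten{T}\ne0$. The matrix $\mat{A}_n\equiv\mat{X}_{(n)}(\mat{I}-\mat{V}_n\mat{V}_n^T)$ satisfies $\mat{A}_n\mat{V}_n=\mat{0}$ and $\normf{\mat{A}_n}\le\varepsilon$.

Applying~\eqref{eq:proj} to $\ten{X}$, as in~\cite{Saibaba}, counts $\varepsilon^2$ once in every mode, however many fibers are used. The next lemma avoids this.

\begin{lemma}\label{lem:conv}
If $\mat{V}_n^T\mat{Z}_n=\mat{I}$ for $n=1,\dots,d$, then for any factors $\mat{C}_n$,
\[ \sqrt{\err}\>\le\>2\varepsilon+\Big(\sum_n\normf{\mat{A}_n\mat{Z}_n}^2\Big)^{1/2}+\Big(\sum_n\normf{(\mat{I}-\mat{P}_n)\mat{X}_{(n)}\mat{Z}_n}^2\Big)^{1/2}. \]
\end{lemma}
\begin{proof}
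The triangle inequality and~\eqref{eq:proj}, applied to $\ten{T}$, give
\[ \sqrt{\err}\le\varepsilon+\Big(\sum_n\normf{(\mat{I}-\mat{P}_n)\mat{T}_{(n)}\mat{V}_n}^2\Big)^{1/2}. \]
With $\ten{E}=\ten{X}-\ten{T}$ we have $\mat{T}_{(n)}\mat{V}_n=\mat{X}_{(n)}\mat{Z}_n-\mat{A}_n\mat{Z}_n-\mat{E}_{(n)}\mat{V}_n$. It remains to show that $\sum_n\normf{\mat{E}_{(n)}\mat{V}_n}^2\le\varepsilon^2$.

Let $\ten{E}_n$ be obtained from $\ten{E}$ by applying $\mat{\Pi}_k$ in every mode $k\ne n$. The columns of $\mat{V}_n$ lie in the range of the Kronecker product of these projectors, so $\normf{\mat{E}_{(n)}\mat{V}_n}\le\normf{\ten{E}_n}$. Moreover $\ten{E}_n\times_n\mat{\Pi}_n=0$. Hence $\ten{E}_1,\dots,\ten{E}_d$ are the projections of $\ten{E}$ onto mutually orthogonal subspaces, and $\sum_n\normf{\ten{E}_n}^2\le\varepsilon^2$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}\label{sec:match}
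Fix $\rho'>\rho$. Lemma~\ref{lem:obliv} provides a random matrix $\mat{Z}_n$, with a distribution that depends only on $\mat{V}_n$, which has at most $c$ nonzero rows and satisfies
\[ \mat{V}_n^T\mat{Z}_n=\mat{I},\qquad\E\normf{\mat{A}_n\mat{Z}_n}^2\le\rho'\varepsilon^2 . \]
Let $\vec{p}_n$ index its nonzero rows. This is a sequential rule, and the last term in Lemma~\ref{lem:conv} vanishes. By Minkowski's inequality and~\eqref{eq:st},
\[ \E\,\err\le\big(2+\sqrt{d\rho'}\,\big)^2\varepsilon^2\le5(1+d\rho')\,d\cdot\opt . \]
Letting $\rho'\to\rho$ proves~\eqref{eq:main}.

For $c=r$ an explicit rule is known. Given only a matrix $\mat{V}$ with $k$ orthonormal columns, adaptive randomized pivoting chooses $k$ indices. For any $\mat{A}$, the projector $\mat{P}$ onto the corresponding columns satisfies $\E\normf{(\mat{I}-\mat{P})\mat{A}}^2\le(k+1)\normf{\mat{A}(\mat{I}-\mat{V}\mat{V}^T)}^2$~\cite[Theorem 2.4]{ARP}. Apply it in mode $n$ to the row space of $\mat{X}^{(n)}_{(n)}$. By~\eqref{eq:st}, this mode contributes at most $(r+1)n\cdot\opt$ to~\eqref{eq:proj}. Summing over $n$ gives~\eqref{eq:noover}, which completes the proof of Theorem~\ref{thm:main}.

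\subsection{Recovering the ratio $\bigO(dr)$ with $r$ fibers}
Keeping $c$ fibers per mode enlarges the core to $c^d$ entries. Algorithm~\ref{alg:two} instead treats them as candidates and keeps at most $r$. Two-stage selection goes back to~\cite{BMD} and also appears in~\cite[Appendix B]{Saibaba}. Resampling until the sample is well conditioned is used in~\cite{HNP}. The point here is that the second stage sees fibers of $\ten{X}$ itself, so its loss is proportional to $\tau_n$ and not to $\varepsilon^2$.

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE Tensor $\ten{X}$, rank $r$, number of candidates $c\ge7r\ln(2r)$.
\STATE Run ST-HOSVD and obtain $\mat{V}_1,\dots,\mat{V}_d$ from its output.
\FOR{$n=1,\dots,d$}
\STATE Draw $c$ independent indices $j$ with probabilities $\pi_j=\normtwo{\mat{V}_n(j,:)}^2/\normf{\mat{V}_n}^2$. Let $\Om$ have the corresponding columns $\vec{e}_j/\sqrt{c\pi_j}$.
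\STATE Repeat the draw until $\mat{V}_n^T\Om\Om^T\mat{V}_n\succeq\frac12\mat{I}$.
\STATE Read the candidates $\mat{Y}=\mat{X}_{(n)}\Om$.
\STATE If $\mat{Y}$ has rank at most $r$, choose a basis among its columns. Otherwise choose a set $\Lambda$ of $r$ columns with probability proportional to $\det(\mat{Y}_\Lambda^T\mat{Y}_\Lambda)$.
\STATE Let $\mat{C}_n$ consist of the corresponding fibers of $\ten{X}$.
\ENDFOR
\RETURN $\mat{C}_1,\dots,\mat{C}_d$ and $\ten{G}=\ten{X}\times_1\mat{C}_1^\dagger\cdots\times_d\mat{C}_d^\dagger$.
\end{algorithmic}
\caption{ST-HOID with candidate fibers}
\label{alg:two}
\end{algorithm}

\subsubsection{Error estimate and computational cost}
\begin{theorem}\label{thm:two}
Let $r\ge1$ and $c\ge7r\ln(2r)$. Algorithm~\ref{alg:two} returns at most $r$ fibers per mode, and
\[ \E\,\err\>\le\>\Big(2+2\sqrt r+\sqrt{8dr/c}\,\Big)^2\sum_{n=1}^d\tau_n . \]
If also $c\ge8d$, then $\E\,\err\le25r\sum_n\tau_n\le25dr\cdot\opt$.
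\end{theorem}
\begin{proof}
Fix a mode, drop the subscript of $\mat{V}_n$ and $\mat{A}_n$, and let $\mat{V}$ have $k\le r$ columns. For a single draw, $\mat{H}=\mat{V}^T\Om\Om^T\mat{V}$ has mean $\mat{I}$ and is a sum of $c$ independent positive semidefinite matrices of norm $k/c$. By the matrix Chernoff inequality~\cite[Theorem 1.1]{Tropp},
\[ \Pr\{\lambda_{\min}(\mat{H})\le1/2\}\le k\,(2/e)^{c/(2k)}\le1/2 . \]
Conditioning on acceptance therefore at most doubles the mean of a nonnegative random variable.

Put $\mat{B}=\Om^T\mat{V}\mat{H}^{-1}$ and $\mat{Z}=\Om\mat{B}$. Then $\mat{V}^T\mat{Z}=\mat{I}$ and $\normf{\mat{B}}^2=\tr\mat{H}^{-1}\le2r$. For a single draw, $\mat{A}\Om\Om^T\mat{V}$ is the average of $c$ independent matrices with mean $\mat{A}\mat{V}=\mat{0}$ and mean squared norm at most $k\normf{\mat{A}}^2$. Since $\normtwo{\mat{H}^{-1}}\le2$ on acceptance,
\[ \E\normf{\mat{A}\mat{Z}}^2\le8r\varepsilon^2/c . \]

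Let $\mat{N}$ be the difference between $\mat{X}_{(n)}$ and its best rank-$r$ approximation. Then $\tau(\mat{Y})\le\normf{\mat{N}\Om}^2$, and the latter has mean at most $\tau_n$ for a single draw. Applying Lemma~\ref{lem:vol} to each column of $\mat{B}$ gives
\[ \E\normf{(\mat{I}-\mat{P}_n)\mat{X}_{(n)}\mat{Z}}^2=\E\normf{(\mat{I}-\mat{P}_n)\mat{Y}\mat{B}}^2\le2r\,\E\,\tau(\mat{Y})\le4r\tau_n . \]
Insert both estimates in Lemma~\ref{lem:conv}, and use Minkowski's inequality and $\varepsilon^2\le\sum_n\tau_n$.
\end{proof}

Between the ST-HOSVD and the computation of the core, the algorithm reads only $c$ fibers of $\ten{X}$ per mode. Its second stage works on a matrix with $c$ columns, and the expected number of draws is at most two per mode.

The number of candidates cannot be much smaller. For $d\ge4$ and $r\ge11$, suppose that a method chooses among $c$ candidates proposed by a sequential rule and guarantees $\E\,\err\le Cdr\cdot\opt$. Then~\eqref{eq:main} forces $c-r+1\ge10^{-9}d/C$. When $d\ge r\ln r$, the required number of candidates is therefore $\Theta(d)$.

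\section{Examples}\label{sec:ex}
\subsection{Example 1: the original algorithm}
In~\cite[Algorithm 4]{Saibaba}, the set $\vec{p}_n$ is found by strong RRQR on the transposed right singular vectors of $\mat{X}^{(n)}_{(n)}$. We take the parameter $f=1$, as in the experiments of~\cite{Saibaba}. Then every column of that matrix is a combination of the $r$ selected columns with coefficients of modulus at most $1$. For an $I\times\dots\times I$ tensor, \eqref{eq:known} holds with $q=1+r(I^{d-1}-r)$. We show that the factors $q$ and $d^2$ can be lost simultaneously.

\begin{proposition}
Let $r=3$, $f=1$, $d\ge4$ and $I\ge8d$. There is an $I\times\dots\times I$ tensor of order $d$ with $\opt\le1$ on which ST-HOID has $\err\ge d^2q/90$.
\end{proposition}
\begin{proof}
Put $h=\lfloor d/2\rfloor$ and $m=d-h$. The vectors $\vec{u},\vec{w},\vec{a},\vec{b}$ below are supported on the first $I-2$ coordinates. Let $\vec{u}$ be a nonnegative unit vector whose first entry is strictly the largest and satisfies $u_1^2\le1/(I-3)$. Let $\vec{w}$ be the unit vector in the direction of $\vec{e}_1-u_1\vec{u}$, so that $w_1^2=1-u_1^2$. Choose orthonormal $\vec{a},\vec{b}$, both orthogonal to $\vec{u}$, with $\vec{w}=\sqrt{1-1/h}\,\vec{a}+\sqrt{1/h}\,\vec{b}$. Then $a_1=w_1\sqrt{1-1/h}$ and $b_1=w_1/\sqrt h$. With $\gamma^2=0.95$ and $\sigma$ large, let $\ten{X}=\ten{S}+\ten{D}$, where
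\begin{align*}
\ten{S}&=\sigma\,\vec{u}^{\otimes d}+\sigma\,\vec{a}^{\otimes h}\otimes\vec{e}_{I-1}^{\otimes m}+\vec{e}_I^{\otimes d},\\
\ten{D}&=\gamma\sum_{k=1}^h\vec{a}^{\otimes(k-1)}\otimes\vec{b}\otimes\vec{a}^{\otimes(h-k)}\otimes\vec{w}^{\otimes m}.
\end{align*}
Deleting $\vec{e}_I^{\otimes d}$ leaves rank $3$ in every mode, so $\opt\le1$.

Any two of the rank-one terms are orthogonal in at least two modes, so the Gram matrices have no cross terms. At step $k\le h$, the eigenvectors $\vec{u},\vec{a},\vec{e}_I,\vec{b}$ have eigenvalues $\sigma^2$, at least $\sigma^2$, $1$ and $\gamma^2$. This step removes the $k$th term of $\ten{D}$. Hence $\ten{X}^{(n)}=\ten{S}$ for all $n\ge h$.

For $n>h$, the three terms of $\ten{S}$ give a basis of the row space of $\mat{S}_{(n)}$ with disjoint supports, because $m\ge2$. Strong RRQR must select one index from each support. The bound on the coefficients forces it to select the largest entry of $\vec{u}^{\otimes(d-1)}$, at $(1,\dots,1)$. The three fibers of $\ten{X}$ are then multiples of $\vec{e}_{I-1}$, $\vec{e}_I$ and $\sigma\vec{u}+t_0\vec{w}$, where
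\[ t_0^2=\gamma^2h\,(1-1/h)^{h-1}(w_1^2/u_1^2)^{d-1}\>\ge\>\frac{\gamma^2}{e}\,h\,(I-4)^{d-1}. \]

Apply Lemma~\ref{lem:add} to the last $m$ modes, with $\bnu_n$ in the direction of $\sigma\vec{w}-t_0\vec{u}$. As $\sigma\to\infty$, we have $t\to t_0$ and $\eta\to0$. Since $\gamma^2/e>1/3$, for large $\sigma$ we get $\err\ge\frac13mh(I-4)^{d-1}$. Finally, $mh\ge d^2/5$ and $(I-4)^{d-1}\ge I^{d-1}/2\ge q/6$.
\end{proof}

\subsection{Example 2: random processing orders}
The preceding tensors are built for a known processing order. We now let the order be part of the random seed. The fibers of each mode are chosen from the seed and the tensor truncated in the previously processed modes. The following bound is within a factor $\bigO(\log d)$ of~\eqref{eq:main}.

\begin{proposition}
Let $d\ge100$, $c\ge r$ and $4(c-r)+11\le r$. For every such rule there is a symmetric tensor with $\opt\le1$ and
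\[ \E\,\err\>\ge\>\frac{d^2}{150\ln d}\left\lfloor\frac{r-3}{4(c-r+2)}\right\rfloor . \]
\end{proposition}
\begin{proof}
Put $k=\lceil5\ln d\rceil\le d/4$, $h=\lfloor d/2\rfloor$, $R=\lfloor r/2\rfloor-1$ and $b=2(c-r+2)\le R$. Choose $\delta^2\in[d/(5k),d/(4k)]$ so that none of the numbers
\[ E_j=\delta^2\binom{d-j}{k}\Big/\binom dk \]
equals $1/d$. Take $\ten{S}$ and $\ten{D}$ as in Steps 1 and 2 of Proposition~\ref{prop:simplex}, with these values of $R$, $b$, $\delta$ and with order $d_0=d$.

Let $\Psi_k$ be the $2\times\dots\times2$ tensor of unit norm that is constant on the binary strings with $k$ ones and zero elsewhere. Let $\boxtimes$ denote the Kronecker product of two tensors of order $d$, whose indices in each mode are pairs. Define the symmetric tensor
\[ \ten{X}=\big(\Psi_k\boxtimes(\ten{S}+\ten{D})\big)\oplus\Psi_1, \]
and append a block $\sigma\ten{I}_1$ if $r$ is odd. Deleting $\Psi_1$ leaves rank $r$ in every mode, so $\opt\le1$.

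\emph{1. Truncation.} Suppose that $j<h$ modes have been processed. Suppose also that their only effect has been to delete, from $\Psi_k\boxtimes\ten{D}$ and from $\Psi_1$, the entries with binary index $1$ in one of those modes. The next Gram matrix then has $r-2$ eigenvalues of size at least $\sigma^2k/d$, which are kept when $\sigma$ is large. Four other eigenvalues compete for the last two places:
\[ E_{j+1},\ \ E_j-E_{j+1}\quad\text{from }\Psi_k\boxtimes\ten{D},\qquad\frac{d-j-1}{d},\ \ \frac1d\quad\text{from }\Psi_1 . \]
In each pair, the first belongs to binary index $0$ and the second to binary index $1$.

We have $E_j-E_{j+1}\le\delta^2k/d\le1/4$ and $(d-j-1)/d\ge1/2$. Also $E_j-E_{j+1}<E_{j+1}$, because $d-j>2k$. So $(d-j-1)/d$ is kept and $E_j-E_{j+1}$ is dropped. If $E_{j+1}>1/d$, the supposition holds for $j+1$. If $E_{j+1}<1/d$, all that remains of $\Psi_k\boxtimes\ten{D}$ is erased. Since $E_h\le\delta^2(2/3)^k<1/d$, the second case occurs within $h$ steps, in any order. From then on the truncated tensor does not depend on $\beta$.

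\emph{2. Counting.} Each fiber of $\Psi_k$ is a multiple of a coordinate vector. In each mode, every simplex block thus appears twice, once for each binary index. Fix the seed and consider the last $d-h$ modes processed. If in one of them a copy of a block of rank $s$ has fewer than $s$ classes selected, or the appended block is missed, then $\err\ge\sigma^2k/d$ for every $\beta$.

Otherwise, at most $c-(r-2)=b/2$ copies per mode have all their classes selected. On average over $\beta$, the copy of block $\beta$ with binary index $0$ then lacks a class in at least $d/4$ modes. Apply Lemma~\ref{lem:add} with $\Psi_k\boxtimes\ten{D}$ as the perturbation and with the vector $\bnu$ of~\eqref{eq:tilt} placed in that copy. The value of $t^2$ is multiplied by $1-k/d\ge3/4$. As $\sigma\to\infty$, the average error in both cases is at least
\[ (1-o(1))\cdot\frac d4\cdot\frac34\cdot\frac{d}{5k}\left\lfloor\frac Rb\right\rfloor . \]
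The claim follows from $k\le5.3\ln d$ and $R\ge(r-3)/2$.
\end{proof}

\section{Conclusions}
For $d\ge4$ and $c\ge r\ge11$, we have determined up to absolute constants how accurate a HOID can be when its fibers are located from sequentially truncated tensors. The quadratic dependence on $d$ in the bound for ST-HOID is inherent in this way of locating fibers. It can be removed by reading $\bigO(d+r\log r)$ candidates per mode.

Several questions remain open. For $r\le10$ our bounds do not match under heavy oversampling. We do not know whether the logarithm for random processing orders is necessary. Finally, our lower bounds do not cover methods that propose new fibers after reading earlier ones, and such methods may need fewer than $d$ extra fibers per mode.

\appendix
\section{Two lemmas on column selection}\label{sec:app}
Let $e_j$ denote the $j$th elementary symmetric polynomial of a list of numbers, or of the eigenvalues of a matrix. The first lemma combines the determinant calculation of~\cite{GS,NST} with the minimax theorem. It is an existence statement, and we make no claim about the cost of sampling.

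\begin{lemma}\label{lem:obliv}
Let $\mat{V}\in\R^{N\times k}$ have orthonormal columns, let $1\le k\le r\le c$, and let $\rho'>r/(c-r+1)$. There is a random matrix $\mat{Z}\in\R^{N\times k}$ with at most $c$ nonzero rows and $\mat{V}^T\mat{Z}=\mat{I}$, such that $\E\normf{\mat{A}\mat{Z}}^2\le\rho'\normf{\mat{A}}^2$ for every $\mat{A}$ with $\mat{A}\mat{V}=\mat{0}$.
\end{lemma}
\begin{proof}
If $c\ge N$, take $\mat{Z}=\mat{V}$. Otherwise let $\mathcal{M}$ be the compact convex set of matrices $\mat{M}\succeq\mat{0}$ with $\mat{M}\mat{V}=\mat{0}$ and $\tr\mat{M}=1$.

Fix $\mat{M}\in\mathcal{M}$ and $\gamma>0$. Put $\mat{H}=\mat{M}+\gamma\mat{I}$, and let $\lambda$ list the eigenvalues of $\mat{H}$ on the orthogonal complement of the range of $\mat{V}$. For a set $\Lambda$ of $c$ rows, put $\mat{B}_\Lambda=\mat{V}_\Lambda^T\mat{H}_{\Lambda\Lambda}^{-1}\mat{V}_\Lambda$. Summing the principal minors of order $c$ of $\mat{H}+x\mat{V}\mat{V}^T$ gives
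\[ \sum_\Lambda\det(\mat{H}_{\Lambda\Lambda})\det(\mat{I}+x\mat{B}_\Lambda)=\sum_{j=0}^k\binom kj(x+\gamma)^je_{c-j}(\lambda). \]
Compare the coefficients of $x^k$ and $x^{k-1}$. We have $e_{k-1}(\mat{B}_\Lambda)\ge0$, and $e_{k-1}(\mat{B}_\Lambda)=\det(\mat{B}_\Lambda)\,\tr\mat{B}_\Lambda^{-1}$ when $\mat{B}_\Lambda$ is invertible. Hence some invertible $\mat{B}_\Lambda$ satisfies
\[ \tr\mat{B}_\Lambda^{-1}\>\le\> k\gamma+k\,\frac{e_{c-k+1}(\lambda)}{e_{c-k}(\lambda)}\>\le\> k\gamma+\frac{k(1+N\gamma)}{c-k+1}, \]
where we used $(j+1)e_{j+1}\le e_1e_j$. For small $\gamma$ the right side is less than $\rho'$.

Let $\mat{Z}$ equal $\mat{H}_{\Lambda\Lambda}^{-1}\mat{V}_\Lambda\mat{B}_\Lambda^{-1}$ on the rows in $\Lambda$ and zero elsewhere. Then $\mat{V}^T\mat{Z}=\mat{I}$ and $\mat{Z}^T\mat{H}\mat{Z}=\mat{B}_\Lambda^{-1}$, so $\tr(\mat{Z}^T\mat{M}\mat{Z})<\rho'$.

This strict inequality persists in a neighborhood of $\mat{M}$. By compactness, finitely many matrices $\mat{Z}$ suffice for all of $\mathcal{M}$. The payoff $\tr(\mat{Z}^T\mat{M}\mat{Z})$ is linear in $\mat{M}$, so the minimax theorem gives a distribution on these matrices with $\E\,\tr(\mat{Z}^T\mat{M}\mat{Z})\le\rho'$ for all $\mat{M}\in\mathcal{M}$. For $\mat{A}\neq\mat{0}$, take $\mat{M}=\mat{A}^T\mat{A}/\normf{\mat{A}}^2$.
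\end{proof}

The second lemma is the standard analysis of volume sampling~\cite{DRVW}, carried out for one direction at a time as in~\cite{BBC}.

\begin{lemma}\label{lem:vol}
Let $\mat{Y}$ have rank greater than $r$. Choose a set $\Lambda$ of $r$ columns with probability proportional to $\det(\mat{Y}_\Lambda^T\mat{Y}_\Lambda)$, and put $\mat{P}_\Lambda=\mat{Y}_\Lambda\mat{Y}_\Lambda^\dagger$. Then $\E\normtwo{(\mat{I}-\mat{P}_\Lambda)\mat{Y}\vec{b}}^2\le\tau(\mat{Y})\normtwo{\vec{b}}^2$ for every vector $\vec{b}$.
\end{lemma}
\begin{proof}
Let $s_1\ge s_2\ge\cdots$ be the squared singular values of $\mat{Y}$, with right singular vectors $\vec{v}_i$, and put $\vec{y}=\mat{Y}\vec{b}$. By the Cauchy--Binet formula, the normalizing constant of the distribution is $e_r(s)$, and
\[ \sum_\Lambda\det(\mat{Y}_\Lambda^T\mat{Y}_\Lambda)\,\normtwo{(\mat{I}-\mat{P}_\Lambda)\vec{y}}^2 \]
is the coefficient of $x$ in $e_{r+1}(\mat{Y}\mat{Y}^T+x\vec{y}\vec{y}^T)$. In the basis of left singular vectors, this coefficient equals $\sum_i(\vec{v}_i^T\vec{b})^2s_i\,e_r(s_{-i})$, where $s_{-i}$ omits $s_i$. Finally,
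\[ s_i\,e_r(s_{-i})\le e_{r+1}(s)\le\tau(\mat{Y})\,e_r(s), \]
because every set of $r+1$ indices contains one that exceeds $r$.
\end{proof}

\end{document}
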